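# Markov-Conley Chains as the Sink Chain Components of Conformist Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

α-Rank evaluates agents through *Markov-Conley chains* (MCCs), the sink components of a game's response graph, on the premise that they represent the sink chain components of an evolutionary dynamics. For the replicator dynamics this premise is known to be false. We exhibit a dynamics for which it is true. In *conformist imitation*, an individual samples $r$ peers. If they all use one strategy, she tests it in a single match and may adopt it if it does better than her own. The case $r=1$ includes the replicator dynamics.

We prove that if $r>K$, then in every finite $K$-player game the sink chain components of the resulting flow correspond one-to-one to the MCCs. If $r>K(n-1)$, where $n\ge2$ bounds the number of strategies per player, these components are asymptotically stable and are explicit unions of faces determined by the response graph. For switching rates proportional to the payoff gain, the condition $r>K$ is sharp.

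We also prove that the standard classes of dynamics cannot achieve the correspondence. It fails in one $4\times4$ game for every Lipschitz imitation dynamics in which no population moves against its expected payoff. It fails in some four-player game for every memoryless Lipschitz rule that sees only its own state and its expected payoffs. These results concern chains and attractors; we do not claim that almost every unperturbed orbit converges to an MCC.

## 1 Introduction

This paper asks which game dynamics have Markov-Conley chains as their long-run outcomes. Omidshafiei et al. [1] and Papadimitriou and Piliouras [2] proposed that a game be solved by finding the sink chain components of a learning dynamics, in the sense of Conley [3]. Those sets are hard to describe, so they replaced them by the MCCs, which are easy to compute. α-Rank is built on that replacement.

The justification in [1] goes in one direction: every asymptotically stable sink chain component of the replicator dynamics contains an MCC. Biggar and Shames [4] removed the stability assumption and conjectured that the correspondence is one-to-one. Biggar and Papadimitriou [5] refuted the conjecture by showing that replicator orbits can lead from one MCC to another. Abbadi, Laraki and Mertikopoulos [6] then found a set closed under better responses whose span is unstable under all follow-the-regularized-leader dynamics. The positive results that remain apply to special games.

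This leaves the foundational question open. Is the failure peculiar to these dynamics? And is there an evolutionary dynamics for which MCCs are the right answer in every game?

**Main contributions.** We answer both questions.

1. *The correspondence holds for conformist imitation.* With $r>K$ peers, chain reachability between pure profiles coincides with reachability in the response graph, and sink chain components correspond one-to-one to MCCs (Theorem 3.1.1). This holds in every finite game, with or without ties.
2. *The attractors can be written down.* With $r>K(n-1)$, each sink chain component is an attractor made of explicitly described faces. In a variant where individuals also react to variety in the populations, $r=3$ suffices for all games, and the minimal attractors are the MCCs themselves, drawn on the edges of the strategy space (Theorem 3.2.2).
3. *Expected payoffs cannot do this.* One $4\times4$ game defeats all Lipschitz myopic imitation dynamics, even those tailored to it (Theorem 3.3.1). With four players, every memoryless Lipschitz rule based on expected payoffs fails, with no monotonicity assumed (Theorem 3.3.2).
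4. *The number of peers is essentially optimal.* For proportional switching, $r>K$ is necessary (Theorem 3.4.1). For $K\ge4$, any payoff-continuous protocol shared by all populations and using one match needs at least $K-1$ peers (Theorem 3.4.2).

Conformist imitation has a finite-population version whose rare-mutation limit is the α-Rank chain at $\alpha=\infty$ (Property 2.4.1). The macro-model of [1] thus acquires a micro-model with the same sinks.

**Paper overview.** Section 2 defines the solution concepts and the dynamics, and gives two examples. Section 3 states the results and Section 4 discusses their scope. The Supplementary Material contains related work, background and proofs.

## 2 Preliminaries and Methods

### 2.1 Game Theoretic Concepts

A game has $K\ge2$ players, finite strategy sets $S^k$ and payoffs $M^k:\prod_l S^l\to\mathbb R$. Let $n=\max_k|S^k|\ge2$. The space of mixed profiles is $X=\prod_k\Delta(S^k)$, and its vertices are the pure profiles. We write
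$$x(s^{-k})=\prod_{l\ne k}x^l_{s^l},\qquad f^k_b(x)=\sum_{s^{-k}}x(s^{-k})\,M^k(b,s^{-k}).$$
Strategy $a$ *beats* $b$ at $s^{-k}$ if $M^k(a,s^{-k})>M^k(b,s^{-k})$. A game is *tie-free* if distinct strategies of a player never have equal payoffs against the same $s^{-k}$.

The *response graph* has an arc from $s$ to $s'$ when the two profiles differ for one player only and that player weakly prefers $s'$. A nonempty set of pure profiles is *closed* if no arc leaves it. An *MCC* is a closed, strongly connected set. As in [1], we use the same name for this set and for the Markov chain on it.

A *box* is a nonempty product $B=\prod_kB^k$ with $B^k\subseteq S^k$. Its *face* is $F(B)=\prod_k\Delta(B^k)$. For a family $\mathcal F$ of boxes, $|\mathcal F|$ is the union of their faces. For a set $H$ of pure profiles:

- its *content* [4] is $\operatorname{cont}(H)=\bigcup_{B\subseteq H}F(B)$;
- its *skeleton* $\Gamma(H)$ is the union of $H$ and the edges of $X$ with both ends in $H$.

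### 2.2 Chain Components and Faithful Dynamics

Let $\phi$ be a flow or semiflow on $X$. An $(\epsilon,T)$-chain from $x$ to $y$ is a sequence $x=x_0,\dots,x_j=y$, with $j\ge1$, together with times $t_i\ge T$ such that $d(\phi^{t_i}(x_i),x_{i+1})<\epsilon$. We write $x\rightsquigarrow y$ if such chains exist for all $\epsilon,T>0$, and put $\Omega^+(x)=\{y:x\rightsquigarrow y\}$. This relation is transitive.

A point is *chain recurrent* if $x\rightsquigarrow x$. The classes of mutually reachable chain recurrent points are the *chain components*. A *sink chain component* is one from which no other can be reached. An *attractor* is a nonempty compact invariant set that uniformly attracts a neighborhood of itself. Attractors are asymptotically stable.

**Definition 2.2.1 (Faithful dynamics).** A semiflow is *faithful* to a game if every MCC is contained in a sink chain component and every sink chain component contains exactly one MCC.

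This is the correspondence conjectured in [4] for the replicator dynamics. If $s\rightsquigarrow s'$ for profiles $s,s'$ in different MCCs, the semiflow is not faithful.

**Definition 2.2.2 (Imitative, myopic, uncoupled).** Let $V$ be a Lipschitz vector field on $X$ with $\sum_bV^k_b=0$ for each $k$.

- $V$ is *imitative* if $V^k_b(x)=0$ whenever $x^k_b=0$. It then generates a flow that preserves supports.
- $V$ is *myopic* [7] if $\sum_bV^k_b(x)f^k_b(x)\ge0$ for all $k$ and $x$.
- An assignment of fields to games is *uncoupled* [8] if $V^k$ depends on the game only through $M^k$.

### 2.3 Micro-model: Conformist Imitation

An individual in population $k$, currently playing $a$, samples $r$ peers from her population. If all of them play $b$, she draws one profile $s^{-k}$ of opponents and compares $a$ with $b$ in that match. She switches at rate $\psi(M^k(b,s^{-k})-M^k(a,s^{-k}))$. Here $\psi:\mathbb R\to[0,\infty)$ is any function that is positive exactly on $(0,\infty)$.

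**Definition 2.3.1 (Conformist imitation).** Let $g(u)=u^r$ for an integer $r\ge1$. Conformist imitation is the flow of
$$\dot x^k_b=\sum_{a\ne b}\Big[x^k_a\,g(x^k_b)\,G^k_{ba}(x)-x^k_b\,g(x^k_a)\,G^k_{ab}(x)\Big],\tag{1}$$
where
$$G^k_{ba}(x)=\sum_{s^{-k}}x(s^{-k})\,\psi\big(M^k(b,s^{-k})-M^k(a,s^{-k})\big).$$
We also allow $g(u)=ue^{1-1/u}$, with $g(0)=0$, and denote this case by $r=\infty$.

The field (1) is smooth, imitative and uncoupled, and it is polynomial for finite $r$. We call $\psi(t)=\max(t,0)$ *proportional switching*. With this choice and $r=1$ we have $G^k_{ba}-G^k_{ab}=f^k_b-f^k_a$, so (1) is the replicator dynamics.

**Definition 2.3.2 (Interference).** Conformist imitation *with interference* is (1) with $G^k_{ba}$ increased by
$$I^k_{ab}(x)=\sum_{c\notin\{a,b\}}x^k_c+\sum_{l\ne k}\Big(1-\sum_c(x^l_c)^2\Big).$$

In this variant an individual may also follow unanimous peers when she sees a third strategy in her own population, or two different strategies in another. Interference is absent unless we mention it.

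### 2.4 Macro-model: Finite Populations and α-Rank

Take $r$ finite and $\psi=\mathbf 1_{(0,\infty)}$. Run the protocol, with or without interference, in populations of size $m$, sampling with replacement. Add neutral drift: an individual copies her first peer with probability $1/2$ if their strategies tie in the sampled match.

**Property 2.4.1.** The mean dynamics of this process is (1). When all other populations are monomorphic, a single mutant fixates with probability $1$, $1/m$ or $0$ according as it beats, ties with or is beaten by the resident. These are the fixation probabilities of α-Rank at $\alpha=\infty$.

*Proof.* Neutral switches from $a$ to $b$ and from $b$ to $a$ have equal total rates, so they cancel in the mean. A better mutant is copied at a positive rate and is never abandoned. A worse mutant is abandoned at a positive rate and is never copied. Under a tie, the number of mutants is a martingale absorbed at $0$ or $m$. Interference vanishes in all three cases. ∎

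By Kurtz's theorem [9], (1) is the large-population limit over finite horizons. The parameter $r$ therefore changes the micro-model while leaving the α-Rank chain untouched.

### 2.5 Conceptual Examples

**Two competing mutants.** Suppose each of two players gains by leaving a pure profile, but would regret it if the other left too. The response graph allows either move alone and forbids the second. Let $u$ and $v$ be the small frequencies of the two mutants. Up to constants and higher-order terms,
$$\dot u=u^r-uv,\qquad \dot v=v^r-uv.$$
For $r=1$ both mutants grow together, and the orbit enters a region that the graph does not describe. This is the *local source* of [5]. For $r\ge3$ the rarer mutant declines. With $K$ mutants of frequency $\delta$, the competing terms are $\delta^r$ and $\delta^K$, which explains the threshold.

**Matching Pennies.** The unique MCC is a cycle through the four corners. Under the replicator dynamics the whole square is one chain component. For $r\ge3$, Theorem 3.2.2 shows that the unique sink chain component of (1) is the cycle itself.

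## 3 Results

We first establish the correspondence and describe the attractors. We then show which features of the dynamics are needed. All proofs are in Section 5.3.

### 3.1 Markov-Conley Chains as Sink Chain Components

**Theorem 3.1.1 (Correspondence).** Let $r>K$. In every finite $K$-player game, conformist imitation has the following properties.

1. For every closed set $H$, the set $\operatorname{cont}(H)$ is an attractor.
2. For pure profiles $s,s'$, we have $s\rightsquigarrow s'$ if and only if $s'$ is reachable from $s$ in the response graph.
3. The flow is faithful. The sink chain component $C_H$ containing an MCC $H$ satisfies $\Gamma(H)\subseteq C_H\subseteq\operatorname{cont}(H)$.

The condition on $r$ involves neither the payoffs nor the numbers of strategies. The case $r=\infty$ is a single smooth rule that is faithful to all finite games.

### 3.2 The Geometry of the Attractors

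**Definition 3.2.1 (Invasion complex).** A set $D\subseteq S^k\setminus B^k$ *can invade* a box $B$ if no $a\in B^k$ beats any $d\in D$ at any $s^{-k}\in B^{-k}$. For an MCC $H$, let $\Sigma(H)$ be the smallest family of boxes that

- contains $\{s\}$ for every $s\in H$,
- is closed under taking sub-boxes, and
- contains $(B^k\cup D)\times B^{-k}$ whenever it contains $B$ and $D$ can invade $B$.

The family $\Sigma(H)$ depends only on the response graph.

**Theorem 3.2.2 (Exact attractors).** The following hold in every finite game.

(a) If $r>K(n-1)$, the sink chain components of conformist imitation are the sets $|\Sigma(H)|$, one for each MCC $H$. Each is an attractor.

(b) If $r\ge3$, conformist imitation with interference is faithful and satisfies part 2 of Theorem 3.1.1. Its sink chain components are the skeletons $\Gamma(H)$ of the MCCs. Each is an attractor.

In case (b), all minimal attractors can therefore be listed in time polynomial in the size of the payoff table. The analogous property has been conjectured for the replicator dynamics [10].

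Chains model small perturbations, and the following consequence makes this explicit.

**Corollary 3.2.3 (Small noise).** In either case of Theorem 3.2.2, fix disjoint neighborhoods $U_H$ of the sink chain components $C_H$. From any $x_0$, draw $t_i$ uniformly from $[1,2]$, and draw $x_{i+1}$ uniformly from the points of $X$ within $\epsilon$ of $\phi^{t_i}(x_i)$. If $\epsilon>0$ is small enough, then almost surely the sequence eventually stays in one $U_H$ and accumulates at every point of $C_H$.

A stronger conjecture of [4] identified the minimal attractors with the full contents of the MCCs. No uncoupled imitation dynamics can achieve that.

**Theorem 3.2.4.** For every uncoupled assignment of imitative fields to games, there is a tie-free $2\times2\times3$ game with an MCC whose content is not a minimal attractor.

### 3.3 The Incompatibility of Markov-Conley Chains and Expected Payoffs

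Consider the bimatrix game
$$
\begin{array}{c|cccc}
 &1&2&3&4\\\hline
1&10,10&2,2&0,0&0,-1\\
2&0,0&3,3&10,10&1,-1\\
3&7,7&0,0&8,8&11,11\\
4&11,1&1,2&11,0&2,-1
\end{array}\tag{2}
$$
It is tie-free. The strict equilibrium $(3,4)$ is an MCC, and so is
$$\{(1,1),(1,2),(2,2),(2,3),(4,1),(4,2),(4,3)\}.$$

**Theorem 3.3.1 (Myopic imitation).**

(a) In game (2), every imitative myopic field has $(1,2)\rightsquigarrow(3,4)$. Hence none is faithful.

(b) There is a nonempty open set of $2\times2\times2\times2$ games in each of which no imitative myopic field is faithful.

The field may depend arbitrarily on the whole game. The theorem covers the replicator dynamics. It also covers, for every finite $\alpha$, the Fermi dynamics $\dot x^k_b=x^k_b\sum_ax^k_a\tanh(\alpha(f^k_b-f^k_a)/2)$ that underlies α-Rank.

We can drop both imitation and myopia by restricting information instead. Let $S^k=\{0,1\}$ and $u_k=x^k_1$. A *mean-payoff rule* is a system
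$$\dot u_k=v^k\big(u_k,(f^k_0,f^k_1)\big),$$
where the functions $v^k:[0,1]\times\mathbb R^2\to\mathbb R$ are locally Lipschitz, do not depend on the game, and satisfy $v^k(0,\cdot)\ge0\ge v^k(1,\cdot)$.

**Theorem 3.3.2 (Mean payoffs).** No mean-payoff rule is faithful to all tie-free $2\times2\times2\times2$ games.

Conformist imitation escapes this theorem because it compares payoffs within a match, before any averaging.

### 3.4 How Many Peers Are Needed

**Theorem 3.4.1 (Sharp threshold).** Conformist imitation with proportional switching and an integer $r\ge1$ is faithful to all finite $K$-player games if and only if $r>K$.

Nearly the same bound holds for general protocols. In a *one-match protocol with $r$ peers*, an individual observes her own strategy, those of $r$ random peers, and the payoff vector $p=M^k(\cdot,s^{-k})$ in one random match. Her switching rate is any function of these data that is continuous in $p$. All populations use the same protocol. With two strategies per player, the mean dynamics is
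$$\dot u_k=\sum_{s^{-k}}x(s^{-k})\,v\big(u_k,M^k(\cdot,s^{-k})\big).$$
Here $v(\cdot,p)$ is a polynomial of degree at most $r+1$, its coefficients are continuous in $p$, and $v(0,p)\ge0\ge v(1,p)$.

**Theorem 3.4.2 (General protocols).** Let $K\ge4$ and $r\le K-2$. No one-match protocol with $r$ peers is faithful to all tie-free $K$-player games with two strategies per player.

## 4 Discussion

MCCs are a valid dynamical solution concept for a specific kind of learner: one who waits for enough peers to agree and then compares strategies in the same match. Each switch she makes is an improvement in that match. Her population may nevertheless move against its expected payoff, and mixed Nash equilibria need not be rest points. Theorem 3.3.1 shows that some departure from myopia is unavoidable for an imitation dynamics faithful to all games.

Our results identify sink chain components and describe orbits under arbitrarily small noise. They do not say that almost every unperturbed orbit reaches a sink, or that time averages of (1) equal α-Rank scores. We also leave open whether rules with memory can be faithful using expected payoffs alone, and whether some one-match protocol succeeds with $K-1$ or $K$ peers.

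## 5 Supplementary Material

### 5.1 Most Closely Related Work

MCCs are also called sink equilibria. Their contents are known to be replicator attractors when they are subgames [11, 4], in two-player zero-sum games [12], under pseudoconvexity [5], when they are cycles [13], and under strict resilience to aggregate deviations [6]. Hakim et al. [14] compute limit distributions over MCCs. We know of no earlier flow on mixed profiles shown to be faithful to all games.

The counterexamples of [5] are the closest precursors of Section 3.3. Our games adapt their devices: a local source followed by a shift of mixed equilibria, and a connection along the diagonal of a cube. The new point is that the failure is forced for a whole class of dynamics. For two players we obtain this from a mountain-pass argument [16] using Nash's improvement map [17]. Impossibility theorems for Nash equilibrium appear in [8, 15].

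The ingredients of (1) are familiar. Proportional imitation is studied in [18], ordinal comparison of realized payoffs in [19], conformist transmission in [20], and copying a unanimous sample in [21]. Mertikopoulos and Viossat [22] study imitation that favors frequent strategies. Lemma 5.3.1 adapts the volume argument of [1, 4], and Corollary 3.2.3 follows the reasoning of Ruelle [23]. The barrier of Lemma 5.3.2 supplies the direction of the correspondence that fails for the replicator dynamics.

### 5.2 Background in Dynamical Systems

We use four standard facts about flows on compact metric spaces [3, Chapter II, §§5–6].

- **(C1)** $\Omega^+(x)$ is the intersection of the attractors containing the limit set $\omega(x)$.
- **(C2)** Finite unions and nonempty finite intersections of attractors are attractors. A nonempty intersection of an attractor with a compact invariant set $F$ is an attractor of the flow on $F$. An attractor of the flow restricted to an attractor is an attractor.
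- **(C3)** If an attractor is not the whole space, the reversed flow has an attractor disjoint from it.
- **(C4)** An attractor has arbitrarily small compact neighborhoods $N$ that it attracts uniformly and that are *trapping*: $\phi^t(N)\subseteq\operatorname{int}N$ for all $t>0$.

**Lemma 5.2.1.** For a semiflow on $X$, every chain recurrent point lies in $\phi^1(X)$, and every nonempty compact trapping set $N$ contains a sink chain component.

*Proof.* An $(\epsilon,1)$-chain ends within $\epsilon$ of the compact set $\phi^1(X)$. This proves the first claim.

For $t\ge1$ we have $\phi^t(N)\subseteq\phi^1(N)\subseteq\operatorname{int}N$, so $\Omega^+(x)\subseteq N$ for $x\in N$. These sets are compact and nonempty, and $y\in\Omega^+(x)$ implies $\Omega^+(y)\subseteq\Omega^+(x)$. By compactness and Zorn's lemma, one of them is minimal. It equals $\Omega^+(y)$ for each of its points $y$, so it is a sink chain component. ∎

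**Lemma 5.2.2.** Let $V,V'$ be imitative fields. If $x\rightsquigarrow y$ under $V+\eta V'$ for every $\eta>0$, then $x\rightsquigarrow y$ under $V$. Moreover, on an invariant segment $[0,1]$ with Lipschitz velocity $\dot u\ge0$ vanishing at both ends, $0\rightsquigarrow u$ for every $u\in[0,1]$.

*Proof.* Given $\epsilon$ and $T$, choose $\eta$ so that the two flows differ by less than $\epsilon/2$ up to time $2T$. Subdivide an $(\epsilon/2,T)$-chain of $V+\eta V'$ so that its times lie in $[T,2T]$. It is then an $(\epsilon,T)$-chain of $V$.

For the segment, apply the same argument after adding $\eta u(1-u)$, which makes the interior a single orbit from $0$ to $1$. ∎

In particular, under (1), with or without interference, the tail of an arc of the response graph reaches every point of the corresponding edge of $X$. The same holds for strictly improving arcs under any imitative myopic field.

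### 5.3 Proofs

#### 5.3.1 Two lemmas on conformist imitation

Both lemmas hold for every $r$, with or without interference. We omit the superscript $k$ when the population is clear.

**Lemma 5.3.1.** Suppose that for every closed set $H$ there is an attractor $A_H$ whose pure profiles are exactly $H$. Then part 2 of Theorem 3.1.1 holds and the flow is faithful. For an MCC $H$ and any $s\in H$, we have $\Gamma(H)\subseteq C_H=\Omega^+(s)\subseteq A_H$.

*Proof.* **Step 1: the flow does not contract volume.** Put $c(u)=g(u)/u$, a nondecreasing function. On the relative interior of a face $F(B)$, let $\nu$ be the measure with density $\rho=\prod_k\prod_{b\in B^k}(x^k_b)^{-1}$. The field is a sum, over populations and pairs $\{a,b\}$, of terms $J_{ab}(e_b-e_a)$, where
$$J_{ab}=x_ax_b\big(c(x_b)G_{ba}-c(x_a)G_{ab}\big).$$
None of $\rho x_ax_b$, $G_{ab}$ and $G_{ba}$ involves $x_a$ or $x_b$. Hence
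$$(\partial_b-\partial_a)(\rho J_{ab})=\rho x_ax_b\big(c'(x_b)G_{ba}+c'(x_a)G_{ab}\big)\ge0.$$
By Liouville's formula, $\nu(\phi^t(N))$ is nondecreasing in $t$ for every compact $N$ in the relative interior.

**Step 2: every attractor $A$ contains a vertex.** Let $F$ be a minimal face meeting $A$. Then $A\cap F$ is an attractor of the flow on $F$, and it lies in the relative interior. Choose a compact neighborhood $N$ of it there that it attracts uniformly. Step 1 gives
$$\nu(N)\le\limsup_{t\to\infty}\nu(\phi^t(N))\le\nu(A\cap F)<\infty.$$
So the interior of $N$ in $F$ equals $A\cap F$, which is therefore both open and closed in $F$. Thus $A\cap F=F$, and minimality makes $F$ a vertex.

**Step 3: every point $x$ reaches a vertex.** Otherwise, by (C1), each vertex is missed by some attractor containing $\omega(x)$. The intersection of these finitely many attractors contradicts Step 2.

**Step 4: conclusion.** Paths in the response graph give chains, by Lemma 5.2.2. Conversely, let $H$ be the set of profiles reachable from $s$. It is closed, and $\Omega^+(s)\subseteq A_H$ by (C1). This proves part 2.

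Now let $s$ lie in an MCC $H$. Any $y\in\Omega^+(s)$ reaches a vertex. By part 2 that vertex lies in $H$, so $y\rightsquigarrow s$. Hence $\Omega^+(s)$ is a sink chain component. It contains $\Gamma(H)$ and no pure profile outside $H$. Finally, every point reaches a vertex and therefore an MCC, so there are no other sink chain components. ∎

Let $W$ bound all the $G^k_{ab}$ on $X$. Let $w>0$ bound from below the positive values that $\psi$ takes on the payoff differences of the game. Write
$$\ell_b=x_b\sum_{a\ne b}g(x_a)G_{ab}$$
for the loss term in (1), and define
$$\xi(u)=\int_u^1\frac{dt}{g(t)}.$$
The function $\xi$ is strictly decreasing, with $\xi(1)=0$ and $\xi(0)=\infty$. Since $\dot x_b\le Wg(x_b)-\ell_b$, whenever $x_b>0$ we have
$$\frac{d}{dt}\xi(x_b)\ge\frac{\ell_b}{g(x_b)}-W.\tag{3}$$
In this coordinate every gain has a bounded effect, while one loss can have an unbounded effect.

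Let $\mathcal F$ be a nonempty family of boxes closed under taking sub-boxes. If it contains every box, then $|\mathcal F|=X$ is an attractor. Otherwise define
$$\Psi_B(x)=\sum_k\sum_{b\in B^k}\xi(x^k_b),\qquad\Psi(x)=\min_{B\notin\mathcal F}\Psi_B(x).$$
Call $B\notin\mathcal F$ *critical* at $x$ if $\Psi_B(x)=\Psi(x)<\infty$. Its *depth* is $\delta=\min_k\min_{b\in B^k}x^k_b>0$.

**Lemma 5.3.2 (Barrier).** Let $h(\delta)\to\infty$ as $\delta\to0$. Suppose that whenever $B$ is critical at $x$ with sufficiently small depth $\delta$, some population $k$ and some $b\in B^k$ satisfy $\ell_b/g(x_b)\ge h(\delta)$. Then $|\mathcal F|$ is an attractor.

*Proof.* The function $\Psi:X\to[0,\infty]$ is continuous. It is infinite exactly when the support of $x$ belongs to $\mathcal F$, that is, on the compact invariant set $|\mathcal F|$.

By (3), there is $\delta_0>0$ such that every critical box of depth $\delta<\delta_0$ satisfies
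$$\dot\Psi_B\ge h(\delta)-KnW\ge1.$$
Since $\Psi_B\le Kn\,\xi(\delta)$, every critical box has such a depth once $\Psi>\Lambda:=Kn\,\xi(\delta_0)$.

Supports are constant along orbits. So along an orbit outside $|\mathcal F|$, the function $\Psi$ is a minimum of finitely many smooth functions of time. Its right derivative is the least derivative among the critical boxes. Therefore $\Psi(x)>\Lambda$ implies $\Psi(\phi^t(x))\ge\Lambda+t$ for all $t\ge0$. The compact sets $\{\Psi\ge\Lambda+t\}$ decrease to $|\mathcal F|$, so the neighborhood $\{\Psi>\Lambda\}$ is attracted uniformly. ∎

#### 5.3.2 Proof of Theorem 3.1.1

Let $H$ be closed, and let $\mathcal F$ consist of the boxes contained in $H$. A critical box is a single profile $s\notin H$, because deleting its other strategies would strictly lower $\Psi_B$.

Suppose its depth $\delta<1/n$ is attained by $b=s^k$. Let $a$ be a most frequent strategy in population $k$, so that $x_a\ge1/n$. Replacing $b$ by $a$ lowers $\Psi_B$, and hence $(a,s^{-k})\in H$. Since $H$ is closed and $s\notin H$, strategy $a$ beats $b$ at $s^{-k}$. As $x(s^{-k})\ge\delta^{K-1}$,
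$$\frac{\ell_b}{g(x_b)}\ge w\,g(1/n)\,\frac{\delta^K}{g(\delta)}.$$
For $r>K$, including $r=\infty$, the right side tends to infinity. Lemma 5.3.2 gives part 1, and Lemma 5.3.1 gives parts 2 and 3. ∎

#### 5.3.3 Proof of Theorem 3.2.2

**(a)** Theorem 3.1.1 applies. By (C1), it suffices to show that $|\Sigma(H)|$ is an attractor and that it lies in every attractor containing $H$.

*It is an attractor.* Take $\mathcal F=\Sigma(H)$. Let $B$ be critical, with depth $\delta<2^{-n}/n$ attained in population $k$. Let $a_0$ be a most frequent strategy there. List the frequencies of the strategies in $B^k\cup\{a_0\}$ as
$$\delta=u_1\le\dots\le u_j,\qquad u_j\ge1/n,\quad j\le n.$$
Choose a gap in this list as follows.

- For finite $r$, take $i$ with $u_{i+1}/u_i\ge(n\delta)^{-1/(n-1)}$.
- For $r=\infty$, take the first $i$ with $u_{i+1}\ge2u_i$. Then $u_i\le2^n\delta$.

Let $D$ be the set of strategies below the gap and $E$ the set above it. Then $D\subseteq B^k$ and $a_0\in E$. The box $B'=E\times B^{-k}$ satisfies
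$$\Psi_{B'}\le\Psi_B-\xi(\delta)+\xi(1/n)<\Psi_B,$$
so $B'\in\Sigma(H)$. If $D$ could invade $B'$, then $(E\cup D)\times B^{-k}$ and its sub-box $B$ would belong to $\Sigma(H)$. Hence some $a\in E$ beats some $b\in D$ at some $s^{-k}\in B^{-k}$. It follows that
$$\frac{\ell_b}{g(x_b)}\ge w\,\delta^K\frac{g(x_a)}{g(x_b)}\ge
\begin{cases}w\,\delta^K(n\delta)^{-r/(n-1)},&r<\infty,\\[2pt] w\,\delta^K\exp(2^{-n-1}/\delta),&r=\infty.\end{cases}$$
Both bounds tend to infinity, so Lemma 5.3.2 applies.

*It lies in every attractor $A\supseteq H$.* The boxes whose faces lie in $A$ include the singletons of $H$ and are closed under taking sub-boxes. It remains to check invasions. Suppose that $F(B)\subseteq A$ and that $D$ can invade $B$. Let $F$ be the face of $(B^k\cup D)\times B^{-k}$.

On $F$ we have $G_{ad}=0$ for $a\in B^k$ and $d\in D$. So the mass $z=\sum_{d\in D}x^k_d$ is nondecreasing along orbits in $F$. Suppose $F\not\subseteq A$. By (C2) and (C3), the reversed flow on $F$ has an attractor $A^*$ disjoint from $F(B)$. Thus $z_0=\min_{A^*}z>0$.

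Move a minimizer slightly toward $F(B)$. This gives a point with $z<z_0$ whose backward orbit approaches $A^*$. But $z$ cannot increase backward in time, a contradiction.

**(b)** Let $H$ be closed, and let $\mathcal F$ consist of the boxes contained in $H$ that have at most two profiles. Then $|\mathcal F|=\Gamma(H)$. Let $B$ be critical, with depth $\delta<1/n$ attained by $b\in B^k$. Fix a most frequent strategy $a^l$ in each population, and put $a=a^k$. There are three cases.

- If $B^k$ contains a strategy other than $a$ and $b$, then $I_{ab}\ge\delta$.
- If some $B^l$ with $l\ne k$ contains a strategy other than $a^l$, then $I_{ab}\ge1-x^l_{a^l}\ge\delta$.
- Otherwise $B^k\subseteq\{a,b\}$ and $B^{-k}=\{a^{-k}\}$. The profile $(a,a^{-k})$ has a smaller value than $\Psi_B$, so it lies in $H$. Since $B\notin\mathcal F$, the profile $(b,a^{-k})$ does not. Thus $a$ beats $b$ at $a^{-k}$, a match of probability at least $n^{-K}$.

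In every case,
$$\frac{\ell_b}{g(x_b)}\ge\frac{\delta\,g(1/n)\min(\delta,wn^{-K})}{g(\delta)},$$
which tends to infinity for $r\ge3$. By Lemma 5.3.2, $\Gamma(H)$ is an attractor. Lemma 5.3.1, with $A_H=\Gamma(H)$, completes the proof. ∎

#### 5.3.4 Proof of Corollary 3.2.3

Choose trapping neighborhoods $N_H\subseteq U_H$ as in (C4). For small $\epsilon$, the random sequence cannot leave any $N_H$.

Suppose $x\rightsquigarrow y$, and let $O$ be an open set containing $y$. There is an $(\epsilon,1)$-chain from $x$ to $y$ with times in $[1,2]$. Its defining inequalities are strict, so they survive small changes of the points and times. Hence the probability of hitting $O$ within a fixed number of steps has a positive lower bound on a neighborhood of $x$.

Every point reaches some $C_H$. By compactness and the Markov property, the sequence almost surely enters some $N_H$. Every point of $N_H$ reaches every point of $C_H$. The same argument on $N_H$ shows that each member of a countable base of open sets meeting $C_H$ is visited infinitely often. ∎

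#### 5.3.5 Proof of Theorem 3.2.4

Players 1 and 2 have strategies $\{0,1\}$, and player 3 has strategies $\{o,-,+\}$. Players 1 and 2 strictly prefer to differ from each other under $o$, to play $0$ under $-$, and to play $1$ under $+$. Fix their payoffs. Define three games by player 3's preferences:

| | at $00$ | at $01$ and $10$ | at $11$ |
|---|---|---|---|
| $\mathcal G_-$ | $o\succ-\succ+$ | $-\succ o\succ+$ | $o\succ+\succ-$ |
| $\mathcal G_+$ | $o\succ-\succ+$ | $+\succ o\succ-$ | $o\succ+\succ-$ |
| $\mathcal G$ | $o\succ-\succ+$ | $-\succ+\succ o$ | $o\succ+\succ-$ |

Following the arcs shows that the following sets are MCCs of the respective games:

- $H_-=\{00,01,10\}\times\{o,-\}$;
- $H_+=\{11,01,10\}\times\{o,+\}$;
- $H$, consisting of all profiles except $(00,+)$ and $(11,-)$.

Suppose all three contents are attractors. Let $F$ be the square on which player 3 plays $o$. The fields are imitative and uncoupled, so the flow on $F$ is the same in the three games. The contents of $H_-$ and $H_+$ each meet $F$ in two edges, and together these form $\partial F$. By (C2), $\partial F$ is an attractor of the flow on $F$.

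Now $F$ is a maximal face of $Y=\operatorname{cont}(H)$. Deleting its relative interior therefore leaves a compact invariant set $Y'$, which is an attractor of the flow on $Y$. By (C2), $Y'$ is an attractor in $\mathcal G$. So $Y$ is not minimal. ∎

#### 5.3.6 Proof of Theorem 3.3.1

Let $V$ be imitative and myopic. By Lemma 5.2.2, it suffices to find the required chains for the field $V^\eta$ obtained by adding $\eta$ times the replicator field, for each $\eta>0$. This field is also imitative and myopic. Suppose a population uses only two strategies, and the one with frequency $u$ has expected payoff advantage $\gamma>0$. Then
$$\dot u\ge\eta\gamma\,u(1-u).\tag{4}$$

**(a)** Let $F$ be the face of $\{1,2,3\}^2$. On $F$ the two players have a common expected payoff $\Phi$. By myopia, $\Phi$ is nondecreasing along orbits in $F$.

We first find the Nash equilibria of this subgame. Column 2 is strictly dominated by the equal mixture of columns 1 and 3. With weight $y$ on column 1 and $1-y$ on column 3, the rows earn $10y$, $10-10y$ and $8-y$. Indifference of the column player requires row 1 and some other row to be used. Rows 1 and 2 are never both optimal. The equilibria are therefore $(1,1)$, $(2,3)$ and
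$$q=\Big(\big(\tfrac1{11},0,\tfrac{10}{11}\big),\big(\tfrac8{11},0,\tfrac3{11}\big)\Big).$$

Let $A$ be any attractor containing $(1,2)$. It contains the path $P$ formed by the edges
$$(1,1)\leftarrow(1,2)\to(2,2)\to(2,3).$$
We claim that $q\in A$. If not, choose a compact trapping neighborhood $N$ of $A$ that misses $q$.

For $k=1,2$ and $b\in\{1,2,3\}$, put $\beta^k_b=\max(f^k_b-\Phi,0)$. Let $\sigma_k:F\to F$ replace $x^k$ by
$$\frac{x^k+\tau\beta^k}{1+\tau\sum_b\beta^k_b}.$$
This raises $\Phi$ by $\tau\sum_b(\beta^k_b)^2/(1+\tau\sum_b\beta^k_b)$. The increase is positive unless $x^k$ is a best response in the subgame, in which case $\sigma_k(x)=x$.

For small $\tau>0$, the continuous map $\theta=\phi^1\circ\sigma_2\circ\sigma_1$ sends $N\cap F$ into itself. It fixes $(1,1)$ and $(2,3)$, and it strictly raises $\Phi$ at every other point of $N\cap F$. On the compact set $N\cap F\cap\{\Phi\le9\}$, the increase has a positive lower bound. Consequently $\Phi>9$ on all of $\theta^j(P)$ for large $j$.

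However, $\theta^j(P)$ still joins $(1,1)$ to $(2,3)$. So it contains a point where column 1 has weight $1/2$, and at any such point $\Phi\le7.5$. This contradiction proves that $q\in A$.

On the face of $\{1,3\}^2$, take a point near $q$ with $x^1_3>10/11$ and $x^2_3>3/11$. It lies in the basin of $A$. Both players strictly prefer strategy 3 there, and their advantages grow as these frequencies grow. By (4) the orbit converges to $(3,3)$, so $(3,3)\in A$. The arc $(3,3)\to(3,4)$ then gives $(3,4)\in A$. By (C1), $(1,2)\rightsquigarrow(3,4)$.

**(b)** For $1\le j\le L-2$ and $\varepsilon>0$, define the *race game* $R(L,j,\varepsilon)$. It has $L$ racers and one referee, all with strategies $\{0,1\}$. Strategy 0 always pays $0$. Strategy 1 pays as follows.

- A racer receives $-1$ if the referee plays 1. Otherwise she receives $-\varepsilon$ if exactly $j$ other racers play 1, and $1$ in the remaining cases.
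- The referee receives $1$ if exactly $j$ racers play 1, and $-1$ otherwise.

Let $s_0$ be the all-zero profile, and let $s_1$ be the profile in which exactly the racers play 1. The profile $s_1$ is a strict equilibrium. The profiles with at most $j$ racers playing 1 form a closed set, and each of them leads back to $s_0$. Indeed, if the referee plays 0, racers can switch until $j$ of them play 1, and then the referee switches. Once the referee plays 1, all racers return to 0, followed by the referee. So $s_0$ and $s_1$ lie in different MCCs.

Take $R(3,1,1/2)$ and the face on which the referee plays 0. On $[0,\tfrac12]^3\cup[\tfrac12,1]^3$, two given racers differ with probability at most $1/2$. Each racer's advantage for strategy 1 is therefore at least $1/4$ there. Changing every payoff by less than $1/8$ preserves the response graph and keeps this advantage bounded away from zero.

By (4), the backward orbit of $(\tfrac12,\tfrac12,\tfrac12)$ stays in the first cube and converges to $s_0$. Its forward orbit stays in the second cube and converges to $s_1$. Hence $s_0\rightsquigarrow s_1$. ∎

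#### 5.3.7 Proof of Theorem 3.3.2

The next lemma applies both to mean-payoff rules and to one-match protocols, where $v^k=v$. In either case, $\dot u_k=v^k(u_k,p)$ whenever player $k$'s payoff vector equals $p$ against every opponent profile in the support.

**Lemma 5.3.3.** If such a rule is faithful to all tie-free $K$-player games with two strategies per player, then for all $k$, $u$ and $p$,
$$(p_1-p_0)\,v^k(u,p)\ge0,\qquad v^k(0,p)=v^k(1,p)=0.$$

*Proof.* Suppose $p_1>p_0$ and $v^k(u,p)<0$. By continuity we may take $0<u<1$. Consider a tie-free game in which each player's payoff depends only on her own strategy, and player $k$ has payoff vector $p$. The set $\{u_k\le u\}$ is trapping and misses the unique MCC. By Lemma 5.2.1 it contains a sink chain component, which contradicts faithfulness. The case $p_1<p_0$ is symmetric.

Next let $p_0\ne p_1$, and pick $l\ne k$. Give player $k$ the payoff vector $p$ when $l$ plays 0, and $(p_1,p_0)$ when $l$ plays 1. Choose $l$'s payoffs so that their four profiles form a directed cycle. Give all other players strictly dominant strategies.

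The cycle is an MCC, so its vertices are chain recurrent. By Lemma 5.2.1, each is the endpoint of an orbit segment in $X$. An orbit cannot arrive at $u_k=0$ with positive velocity, or at $u_k=1$ with negative velocity. Hence $v^k(0,p)=v^k(1,p)=0$. Continuity extends this to $p_0=p_1$. ∎

By the lemma, a mean-payoff rule faithful to all tie-free $2\times2\times2\times2$ games would be imitative and myopic. The game $R(3,1,1/2)$ from the proof of Theorem 3.3.1(b) rules this out. ∎

#### 5.3.8 Proof of Theorem 3.4.1

Sufficiency is Theorem 3.1.1. For $r=1$, use game (2), adding $K-2$ players who have strictly dominant strategies and do not affect the others.

Now let $2\le r\le K$. Give each player the strategies $\{0,1,2,3\}$, with the following payoffs.

- If another player plays 3, the payoff vector is $(0,1,2,3)$.
- If all other players play 1, it is $(0,-\tfrac12,2,-\tfrac14)$.
- Otherwise, strategy 0 pays $0$ and strategy 3 pays $-3$. Strategy 1 pays $-1$ if another player plays 2, and $1$ if not. Strategy 2 pays $2$ if another player plays 1, and $-2$ if not.

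Write $\mathbf 0,\mathbf 1,\mathbf 3$ for the constant profiles. The set $\{0,1,2\}^K\setminus\{\mathbf 1\}$ is closed, and each of its profiles leads to $\mathbf 0$ as follows.

1. While at least two players play 1, one of them switches to 2.
2. If exactly one plays 1, another moves to 2, unless already there. The former then switches to 0.
3. The players at 2 switch to 0.

Thus $\mathbf 0$ lies in an MCC. The profile $\mathbf 3$ is a strict equilibrium, and the response graph contains the path $\mathbf 1\to(3,1,\dots,1)\to\dots\to\mathbf 3$.

By symmetry, the diagonal of the face of $\{0,1\}^K$ is invariant. On it, for $0<u<1$,
$$\dot u=(1-u)u^r(1-u^{K-1})-\tfrac12u^K(1-u)^r\ge\tfrac12u^K(1-u)^r>0.$$
Here we used $u^r\ge u^K$ and $(1-u)(1-u^{K-1})\ge(1-u)^2\ge(1-u)^r$. Therefore $\mathbf 0\rightsquigarrow\mathbf 1\rightsquigarrow\mathbf 3$, and the flow is not faithful. ∎

#### 5.3.9 Proof of Theorem 3.4.2

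Suppose the protocol is faithful to all the stated games. Put $v_+=v(\cdot,(0,1))$ and $v_-=v(\cdot,(0,-\varepsilon))$. By Lemma 5.3.3, $v_+\ge0\ge v_-$, and both vanish at $0$ and $1$. The lemma and continuity also give $v(\cdot,(0,0))=0$. So the coefficients of $v_-$ tend to zero with $\varepsilon$.

Let $L=K-1$. In $R(L,j,\varepsilon)$, the diagonal from $s_0$ to $s_1$ is invariant, and on it
$$\dot u=(1-\lambda)v_++\lambda v_-,\qquad\lambda(u)=\binom{L-1}{j}u^j(1-u)^{L-1-j}.\tag{5}$$
Since $1\le j\le L-2$, we have $\max\lambda<1$. By Lemma 5.2.2, it suffices to choose $j$ and $\varepsilon$ so that (5) does not change sign. One MCC then reaches the other, a contradiction. If $v_+\equiv0$, any choice works.

Otherwise write
$$v_+=u^i(1-u)^{i'}Z(u)Q(u).$$
Here $Z\ge0$ collects the roots in $(0,1)$, which have even multiplicity, and $Q>0$ on $[0,1]$. Also $i,i'\ge1$ and $i+i'\le r+1$.

*We claim that $Z$ divides $v_-$ for all small $\varepsilon$.* Assume $Z$ is nonconstant, and fix $0<\underline u<\overline u<1$ with all its roots strictly between them. Take $\varepsilon$ so small that $|v_-(\underline u)|<(1-\overline u)v_+(\underline u)$. If $Z$ does not divide $v_-$, then $v_-/v_+$ has a pole in $(\underline u,\overline u)$. So some $u^*$ in that interval satisfies $v_+(u^*)<\underline u\,|v_-(u^*)|$.

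Consider a game in which players 1 and 2 have payoff vector $(0,1)$ when the other plays 0, and $(0,-\varepsilon)$ when the other plays 1. Give the remaining players strictly dominant strategies. Then
$$\dot u_1=(1-u_2)v_+(u_1)+u_2v_-(u_1),$$
and symmetrically for $u_2$. By the two inequalities above, this field points strictly into the square $[\underline u,u^*]^2$. Lemma 5.2.1 gives a sink chain component containing no pure profile. This contradicts faithfulness and proves the claim.

We can therefore write $v_-=u(1-u)Z\,Q_\varepsilon$. Division by a fixed polynomial is continuous in the coefficients, so $Q_\varepsilon\to0$ uniformly on $[0,1]$. Moreover,
$$\max(1,i-1)+\max(1,i'-1)\le\max(2,r)\le L-1.$$
Hence $j=\max(1,i-1)$ satisfies $1\le j\le L-2$, $j+1\ge i$ and $L-j\ge i'$. With this choice, (5) gives
$$\dot u\ge u^i(1-u)^{i'}Z(u)\Big[(1-\max\lambda)\min Q-\tbinom{L-1}{j}\max|Q_\varepsilon|\Big].$$
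The right side is nonnegative for small $\varepsilon$, as required. ∎
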